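# Minimax Bounds for Block Bootstrapping the Whole Law of a Finite-Valued Mixing Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The moving blocks bootstrap is studied as an estimator of the whole law of a stationary sequence with finitely many, and at least 32, possible values. The loss is Ornstein's $\bar d$-distance, and mixing classes are defined by bounds on the coefficients at lags two and higher. With a suitable block size proportional to $\log n$, the bootstrap attains the minimax rate under summable β-mixing, which is $1/\log n$ even for 1-dependent sequences. It also attains the minimax rate $(\log n)^{-\nu}$ under β-mixing of order $k^{-\nu}$, $0<\nu<1$. Over every α-mixing class it is minimax up to a logarithm of the rate. Such a class admits a uniformly consistent estimator if and only if its mixing bound is superexponential along a subsequence. In particular, no geometric α-mixing rate is enough.

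*Keywords:* Block size; Bootstrap; Minimax rate; Ornstein's distance; Strong mixing and absolutely regular sequences.

## 1. INTRODUCTION

The Moving Blocks Bootstrap (MBB) of Künsch (1989) adapts Efron's bootstrap to a stationary series by drawing blocks of $b$ consecutive observations and placing them end to end. Its validity is usually judged through a particular statistic. For the empirical process of an α-mixing sequence, see Bühlmann (1994), Peligrad (1998), Radulović (1998) and Kim (1999). Kim treats coefficients of order $k^{-\nu}$ with $1<\nu<2$. He concludes that blocks cope poorly with severe dependence, and he blames the fact that they are joined independently. Schemes without independent joins exist; see Carlstein et al. (1998) and Bühlmann (2002). This raises a question which a bootstrap central limit theorem does not answer. How much of the dependence structure does MBB lose, and can any other method lose less?

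We measure the loss by the $\bar d$-distance between the laws of the bootstrap series and the true series. Ornstein and Weiss (1990) proved that joining empirical blocks independently is consistent in this distance for finite-valued sequences isomorphic to a Bernoulli shift. Marton and Shields (1994) studied the admissible block lengths. Csiszár and Talata (2010) and Talata (2013) obtained rates for Markov approximations, assuming that the conditional probabilities given the past are bounded below and suitably continuous. These assumptions do not follow from mixing, and we know of no earlier minimax rate for a mixing class.

In this paper we prove lower bounds which apply to every estimator, for finite state spaces with at least 32 points. They show that MBB has the best possible rate under summable β-mixing and under polynomial β-mixing with exponent below one. For α-mixing they determine the rate up to its logarithm, and they determine exactly when uniform consistency is possible. We also find which order of block size is optimal under β-mixing with a polynomial exponent other than one.

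## 2. PRELIMINARIES AND RESULTS

For two σ-fields let

$$\alpha(\mathcal F,\mathcal G)=\sup_{E\in\mathcal F,\,E'\in\mathcal G}|P(E\cap E')-P(E)P(E')|,$$

$$\beta(\mathcal F,\mathcal G)=\frac12\sup\sum_{i,j}|P(E_i\cap E'_j)-P(E_i)P(E'_j)|,$$

where the second supremum is over finite partitions in $\mathcal F$ and $\mathcal G$. Let $\{X_t\}_{t\in\mathbb Z}$ be strictly stationary with values in a set $A$ of $K$ points. **Throughout, $32\le K<\infty$.** Write $\alpha_k$ and $\beta_k$ for the coefficients between $\sigma(X_t:t\le0)$ and $\sigma(X_t:t\ge k)$, and $P_n$ for the law of $(X_1,\dots,X_n)$. For a nonincreasing sequence $a=(a_k)_{k\ge1}$ in $[0,1]$, define the classes of stationary laws

$$\mathcal A(a)=\{P:\alpha_{k+1}\le a_k\text{ for all }k\ge1\},\qquad \mathcal B(a)=\{P:\beta_{k+1}\le a_k\text{ for all }k\ge1\}.$$

Thus $a_k$ bounds the dependence across a gap of $k$ observations, and $a\equiv0$ gives the 1-dependent sequences.

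For laws $\mu,\mu'$ on $A^n$ put

$$\bar d_n(\mu,\mu')=\min\frac1n\sum_{t=1}^nP(Y_t\ne Y'_t),$$

where the minimum is over couplings of $Y\sim\mu$ and $Y'\sim\mu'$. By Kantorovich duality this is the largest value of $|E_\mu T-E_{\mu'}T|$ over all statistics $T$ which change by at most $1/n$ when one observation is changed.

As in Kim (1999) we use circular blocks. Extend the sample periodically, draw $\lceil n/b\rceil$ starting points independently and uniformly from $\{1,\dots,n\}$, join the blocks of length $b$ which start there, and keep the first $n$ terms. Let $P^*_{n,b}$ be the law of this series given the sample. For a class $\mathcal C$ define

$$B_n(b,\mathcal C)=\sup_{P\in\mathcal C}E\,\bar d_n(P^*_{n,b},P_n),\qquad R_n(\mathcal C)=\inf_Q\sup_{P\in\mathcal C}E\,\bar d_n\big(Q(X_1,\dots,X_n),P_n\big).$$

The infimum is over all maps $Q$ from samples to laws on $A^n$, so it covers every resampling scheme.

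Put $m=\log n$ and fix $0<\eta<1/2$. The first two theorems use any block size with

$$\eta\log n\le b_n\log K\le(1-\eta)\log n. \tag{2.1}$$

In these theorems $c>0$ is an absolute constant, $C=17\eta^{-1}\log K$, and $n$ exceeds a number depending only on $\eta$.

**Theorem 2.1.** *Under (2.1), for every $a$,*

$$\frac cm\max\Big\{1,\ \max_{1\le g\le m}\frac{g\,a_g}{\log(2m/g)}\Big\}\le R_n(\mathcal B(a))\le B_n(b_n,\mathcal B(a))\le\frac Cm\Big(1+\sum_{k\le m}a_k\Big).$$

*In particular, both risks have exact order*

$$\frac1{\log n}\quad\text{if }\sum_k a_k<\infty,\qquad\qquad\frac1{(\log n)^{\nu}}\quad\text{if }a_k\asymp k^{-\nu},\ 0<\nu<1.$$

**Theorem 2.2.** *Let*

$$\varepsilon_n=\min\Big\{1,\ \inf_{k\ge1}\frac{k}{\min\{\log n,\ \log(1/a_k)\}}\Big\},$$

*with $1/0=\infty$. Under (2.1), for every $a$,*

$$\frac{c\,\varepsilon_n}{\log(2/\varepsilon_n)}\le R_n(\mathcal A(a))\le B_n(b_n,\mathcal A(a))\le C\varepsilon_n .$$

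*Consequently $R_n(\mathcal A(a))\to0$ if and only if*

$$\liminf_{k\to\infty}a_k^{1/k}=0, \tag{2.2}$$

*and in that case MBB is uniformly consistent over $\mathcal A(a)$.*

**Theorem 2.3.** *Let $a_k\asymp k^{-\nu}$ with $\nu>0$ and $\nu\ne1$. For large $n$,*

$$B_n(b,\mathcal B(a))\asymp b^{-\min(\nu,1)}\quad\text{uniformly in }1\le b\le(1-\eta)\frac{\log n}{\log K},$$

*while $B_n(b,\mathcal B(a))$ is bounded away from zero uniformly in $(1+\eta)\log n/\log K\le b\le n$.*

The block size (2.1) does not depend on $a$, so MBB adapts to all these classes at once. A join at every $b$-th place costs about $1/b$, and one might expect better joining to remove this cost when the dependence is very weak. Theorem 2.1 shows that in the worst case it cannot, even for 1-dependent sequences. Theorem 2.3 shows that the optimal order of $b$ is $\log n$. Its second assertion is the familiar entropy obstruction of Ornstein and Weiss (1990) and Marton and Shields (1994), included for completeness.

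For the polynomial α-mixing classes considered by Kim (1999), Theorem 2.2 confirms that MBB can lose a fixed part of the dependence structure at every sample size. Independent joining is not the cause, since every other estimator does so as well. This remains true for $a_k=e^{-\lambda k}$ with any $\lambda\ge1$: for all large $n$,

$$\frac{c}{\lambda\log(2\lambda)}\le R_n(\mathcal A(a))\le\frac C\lambda,\qquad\text{whereas}\qquad R_n(\mathcal B(a))\asymp\frac1{\log n}.$$

Martin (1974) proved that a finite-valued sequence with superexponential α-mixing is isomorphic to a Bernoulli shift; see also Bradley (2005, Section 2.7). By (2.2), a condition of this kind is exactly what uniform estimation requires. Our lower bounds concern the worst case over a class, and the unfavorable sequences change with $n$.

Some gaps remain. We do not know whether the logarithm in Theorem 2.2 can be removed, or how far the number 32 can be lowered. For general $a$, including $a_k=1/k$, the two bounds in Theorem 2.1 may differ by an unbounded factor, which is at most of order $(\log\log n)^2$.

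## 3. PROOF OF THEOREMS

Lemmas 3.1 and 3.2 give the upper bounds. They are a quantitative form of the argument of Ornstein and Weiss (1990). The main work is in Lemmas 3.3–3.7, where we construct mixing sequences which hide a table too large to be learned from $n$ observations. Hiding dependence in parity checks and averaging over a random table are classical devices. The difficulty is to impose many long checks while keeping the dependence across every short gap very small.

We use the maximal coupling theorem of Goldstein (1979) in the following form. Any two laws on $A^\ell$ have a coupling $(Y,Y')$ such that, for every $i$, the probability that $(Y_i,\dots,Y_\ell)\ne(Y'_i,\dots,Y'_\ell)$ equals the total variation distance between the laws of these two vectors. Define

$$\Delta_b=\sup_{j\ge1}\bar d_{jb}(P_{jb},P_b^{\otimes j}).$$

**Lemma 3.1.** *For $1\le\ell\le b$ and $k\ge1$,*

$$\Delta_b\le\frac1b\sum_{i=1}^b\beta_i\qquad\text{and}\qquad\Delta_b\le\frac{4k}\ell+2K^\ell\alpha_{k+1}.$$

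**Proof of Lemma 3.1.** Let $Y$ take $N$ values. The expected total variation distance between its law given $\mathcal F$ and its unconditional law is $\beta(\mathcal F,\sigma(Y))$. This is at most $N\alpha(\mathcal F,\sigma(Y))$, because $E|P(Y=y|\mathcal F)-P(Y=y)|\le2\alpha(\mathcal F,\sigma(Y))$ for each $y$.

Divide an interval into consecutive pieces, and generate two strings piece by piece. At each step use Goldstein's coupling of two laws: the law of the next piece of $X$ given its earlier pieces, and the unconditional law of that piece. The first string has the law of $X$, and the second has independent pieces. On a piece of length $\ell'$ the expected number of mismatches is at most

$$\sum_{i=1}^{\ell'}\min\{\beta_i,K^{\ell'}\alpha_i\}.$$

Pieces of length $b$ give the first bound.

For the second, split each block of length $b$ into at most $2b/\ell$ pieces of length at most $\ell$. A piece of length $\ell'$ costs at most $k+\ell'K^\ell\alpha_{k+1}$. Hence both $P_{jb}$ and $P_b^{\otimes j}$ lie within $2k/\ell+K^\ell\alpha_{k+1}$ of the law with independent pieces. □

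**Lemma 3.2.** *If $b\le n/4$, then*

$$E\,\bar d_n(P^*_{n,b},P_n)\le2\Delta_b+\sqrt{bK^b/n}+3b/n .$$

**Proof of Lemma 3.2.** Let $\hat\mu$ be the empirical law of the $n$ circular blocks, and let $j=\lfloor n/b\rfloor$. Discarding the last $n-jb$ coordinates gives

$$\bar d_n(P^*_{n,b},P_n)\le\bar d_b(\hat\mu,P_b)+\Delta_b+b/n .$$

The starting points $1,\dots,(j-1)b$ omit fewer than $2b$ points. They split into $b$ residue classes, each giving $j-1$ adjacent disjoint blocks which do not wrap around. Let $\hat\mu_i$ be the empirical law of class $i$. By convexity,

$$\bar d_b(\hat\mu,P_b)\le\frac{2b}n+\frac1b\sum_{i=1}^b\bar d_b(\hat\mu_i,P_b).$$

Couple the blocks of class $i$ with independent blocks of law $P_b$, at an expected cost of at most $\Delta_b$ per coordinate. The empirical law of the independent blocks has expected total variation distance at most $\frac12\sqrt{K^b/(j-1)}$ from $P_b$. Since $j-1\ge n/(2b)$, we get $E\,\bar d_b(\hat\mu_i,P_b)\le\Delta_b+\sqrt{bK^b/n}$. □

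We turn to the lower bounds. The coefficients of our parity checks come from the next lemma, a variant of the nonsingularity of consecutive minors of Pascal's triangle.

**Lemma 3.3.** *Let $0<L_1<\dots<L_G$ be integers. There are functions $v_1,\dots,v_G:\{0,1,2,\dots\}\to\mathbb F_2$ with the following properties.*

*(a) $v_j(L_j-1)=1$, and $v_j(i)=0$ for $i\ge L_j$.*

*(b) Let $0\le y<L_G$, $k\ge1$ and $j_0=\min\{j:L_j>y\}$. Then the functions $v_j$ with $j_0\le j\le\min(G,j_0+k-1)$ are linearly independent on $\{y,\dots,y+k-1\}$.*

**Proof of Lemma 3.3.** Put $e(i)=\#\{j:L_j\le i\}$ and

$$\Pi_i(z)=z^{e(i)}(1+z)^{i-e(i)}\in\mathbb F_2[z].$$

Let $v_j(i)$ be the coefficient of $z^{j-1}$ in $\Pi_i$. Then (a) holds because $e(L_j-1)=j-1$, while $e(i)\ge j$ for $i\ge L_j$.

Each ratio $\Pi_{i+1}/\Pi_i$ is $z$ or $1+z$. Therefore $\Pi_y,\dots,\Pi_{y+k-1}$ span all products of $\Pi_y$ with a polynomial of degree less than $k$. Moreover $\Pi_y$ is $z^{j_0-1}$ times a polynomial which is invertible modulo $z^k$. So the coefficients of $z^{j_0-1},\dots,z^{j_0+k-2}$ in such a product can be prescribed freely. The $k\times k$ matrix of these coefficients in $\Pi_y,\dots,\Pi_{y+k-1}$ is thus invertible, which gives (b). □

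We now describe the construction. Fix integers $G\ge1$, $\Lambda\ge40$ and $1\le r\le\Lambda G$. Identify 32 points of $A$ with $\mathbb F_2^5$, and write an observation as

$$X_t=(u_t,\ s_t^-,\ s_t^+,\ w_t^-,\ w_t^+).$$

For $1\le j\le G$ let $L_j^-=\Lambda(G+j)$ and $L_j^+=L_j^-+j$. Let $v_j^-$ and $v_j^+$ be given by Lemma 3.3 for these two sequences of lengths. For a *center* $x\in\mathbb Z$ put

$$I(x,j)=[x-L_j^-,\ x+L_j^+-1].$$

The sites of this interval below $x$ form its *left wing*, and the others form its *right wing*. The longest such interval has $M=4\Lambda G+G\le5\Lambda G$ sites.

A *marker at $y$* is a run $u_y=\dots=u_{y+r-1}=1$. Call $(x,j)$ *active* if there is a marker at $x$, no other marker is contained in $I(x,j)$, and $u=0$ at the right endpoint of $I(x,j)$. This depends only on the $u$-bits in $I(x,j)$.

Suppose that $(x,j)$ and $(x',j')$ are active and $x<x'$. Then $x\notin I(x',j')$, since otherwise that interval would contain the marker at $x$. Also $x'\notin I(x,j)$, since otherwise that interval would contain the marker at $x'$ or end inside it. Hence, for active pairs with different centers,

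$$\text{the left wings are disjoint, the right wings are disjoint, and }|x-x'|>\Lambda G. \tag{3.1}$$

The *context* of $x$ is $\gamma(x)=(u_{x-1},\dots,u_{x-\Lambda G})$. Given a table $f:\{1,\dots,G\}\times\mathbb F_2^{\Lambda G}\to\mathbb F_2$, the *check* of $(x,j)$ is the equation

$$\sum_{i\ge0}v_j^-(i)s^-_{x-1-i}+\sum_{i\ge0}v_j^+(i)s^+_{x+i}+\sum_{i=0}^{L_j^--1}w^-_{x-1-i}\,w^+_{x+i+j}+f(j,\gamma(x))=0. \tag{3.2}$$

It involves only sites in $I(x,j)$. It uses $s^-,w^-$ only on the left wing and $s^+,w^+$ only on the right wing. By (3.1), active checks with different centers therefore share no $s$-bit and no $w$-bit.

Let $\chi_{x,j}=1$ if (3.2) holds and $\chi_{x,j}=-1$ otherwise. For a finite interval $W$ put

$$D_W=\prod_{(x,j)\text{ active},\ I(x,j)\subset W}(1+\chi_{x,j}).$$

**Lemma 3.4.** *The average of $D_W$ over the $s$-bits equals one, whatever the other bits are. There is a stationary law $P^f$ whose marginal on each $W$ has density $D_W$ with respect to independent fair bits. Under $P^f$ the $u$-bits are independent and fair, and all active checks hold.*

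**Proof of Lemma 3.4.** Let $t$ be the right endpoint of $W$. An interval inside $W$ which contains $t$ ends at $t$. By (3.1), and because the $L_j^+$ are distinct, at most one active interval does so. By Lemma 3.3(a) its check contains $s_t^+$, so averaging over $s_t^+$ removes its factor. What remains is $D_{W\setminus\{t\}}$, which does not involve site $t$. The same holds at the left endpoint with $s^-$.

This proves the first assertion by induction, and it shows that the densities are consistent. They are translation invariant, so Kolmogorov's theorem gives $P^f$. The last assertion follows from the first and from the definition of $D_W$. □

**Lemma 3.5.** *For every table $f$, the law $P^f$ satisfies*

$$\beta_{2G}=0,\qquad\beta_2\le M2^{-r},\qquad\alpha_{k+1}\le e^{-\Lambda k/12}\quad(k\ge1).$$

**Proof of Lemma 3.5.** Let $W=W'\cup J\cup W''$ be a union of three consecutive intervals, where $|J|=k$ and $1\le k\le2G-1$. By approximation it suffices to bound the dependence between $W'$ and $W''$, uniformly in their lengths.

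The densities $D_W$ and $D_{W'}D_{W''}$ give the same law to the $u$-bits. They coincide unless an active interval meets $J$. When $k=1$ this requires a marker at one of $M$ positions, so $\beta_2\le M2^{-r}$.

Now let $E'$ and $E''$ be events determined by $W'$ and $W''$, and let $E_0$ denote expectation under independent fair bits. Expanding the factors of $D_W$ whose intervals meet $J$ gives

$$P^f(E'\cap E'')-P^f(E')P^f(E'')=E_0\Big[1_{E'}D_{W'}\,1_{E''}D_{W''}\sum_{S\ne\emptyset}\ \prod_{(x,j)\in S}\chi_{x,j}\Big]. \tag{3.3}$$

Here $S$ ranges over sets of active pairs whose intervals lie in $W$ and meet $J$. Condition on the $u$-bits and fix $S$. For each center $x$ occurring in $S$ let

$$S_x=\{j:(x,j)\in S\},\qquad j_0(x)=\min\{j:I(x,j)\cap J\ne\emptyset\},\qquad d_x=\max S_x-j_0(x).$$

*Case 1: $d_x<\lceil k/2\rceil$ for some $x$.* One of $J\cap[x,\infty)$ and $J\cap(-\infty,x)$ has at least $\lceil k/2\rceil$ sites. Suppose it is the first; the other case is the same with $s^-$. The least $j$ whose right wing meets this window is $j_0(x)$. This is clear if $J\subset[x,\infty)$, and otherwise both numbers equal one.

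By Lemma 3.3(b), the sum of the checks indexed by $S_x$ contains some $s_t^+$ with $t\in J$. This bit occurs in no active check of another center, and in no other factor of (3.3). Averaging over it shows that the term of $S$ is zero.

If $k=2G-1$, Case 1 always applies, because $d_x\le G-1$. So $W'$ and $W''$ are independent. This proves $\beta_{2G}=0$, and also the bound on $\alpha_{k+1}$ for all $k\ge2G-1$.

*Case 2: $d_x\ge\lceil k/2\rceil$ for all $x$.* Fix $x$, and put $j^*=\max S_x$ and $h_x=(\Lambda-2)d_x$. The interval $I(x,j_0(x))$ meets $J$, and $I(x,j^*)$ extends it by at least $\Lambda d_x$ sites on each side. Since $k\le2d_x$, the first $h_x$ sites of $I(x,j^*)$ lie in $W'$ and the last $h_x$ lie in $W''$. Select the bits

$$w^-_{x-1-i}\quad\text{and}\quad w^+_{x+i'+j^*},\qquad L^-_{j^*}-h_x\le i,i'<L^-_{j^*},$$

which sit at these sites. The product of two such bits occurs in the check of $(x,j)$ only if $i'+j^*=i+j$. For $j\in S_x$ this forces $i'\le i$. For $i'=i$ the product occurs exactly once, with $j=j^*$. Thus, in the sum of the checks indexed by $S_x$, the coefficient matrix of these products is triangular with unit diagonal.

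Different centers use different bits. Collect the selected bits of all centers into vectors $y$ (in $W'$) and $z$ (in $W''$), each of length $h=\sum_xh_x$. Fix all other $w$-bits and the $s$-bits in $J$. Then $\prod_S\chi_{x,j}$ is the product of a sign determined by $W'$, a sign determined by $W''$, and $(-1)^{y^TBz}$, where $B$ is invertible over $\mathbb F_2$. Average over the $s$-bits in $W'$ and $W''$. By Lemma 3.4 the term becomes

$$E_0\big[F(y)F'(z)(-1)^{y^TBz}\big]\qquad\text{with }|F|\le1,\ |F'|\le1.$$

The matrix with entries $2^{-h/2}(-1)^{y^TBz}$ is orthogonal, so this is at most $2^{-h/2}$ in absolute value. (This last estimate is Lindsey's lemma; see Chor and Goldreich (1988).)

It remains to sum over $S$. By (3.1), at most three centers have an active interval meeting $J$: one with $x\le\min J$, one with $x>\max J$, and one in between. For each center at most $2^d$ sets $S_x$ have $d_x=d$. Hence (3.3) is at most $(1+\theta)^3-1$ in absolute value, where

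$$\theta=\sum_{d\ge\lceil k/2\rceil}2^{d}\,2^{-(\Lambda-2)d/2}\le2\cdot2^{-(\Lambda-4)k/4}\le1 .$$

Since $\Lambda\ge40$, we obtain $\alpha_{k+1}\le7\theta\le2^{-(\Lambda-20)k/4}\le2^{-\Lambda k/8}\le e^{-\Lambda k/12}$. □

**Lemma 3.6.** *Let $\mathcal P$ be the family of all the laws $P^f$. Suppose that*

$$M\le n/2,\qquad M2^{-r}\le1/8,\qquad n2^{1-\Lambda G}\le1/8. \tag{3.4}$$

*(a) If $G=1$, then $R_n(\mathcal P)\ge2^{-r}/200$.*

*(b) If $G\ge4(r+5)$, then $R_n(\mathcal P)\ge2^{-r}G/(12800\log\Lambda)$.*

**Proof of Lemma 3.6.** Fix an estimator $Q$. We may assume that it uses only our 32 points, since replacing the other points by one of them creates no new mismatch. Choose $f$ uniformly at random, and let $X\sim P_n^f$ be the sample. Given $(f,X)$, let $(Y,Z)$ be an optimal coupling of $Q(X)$ and $P_n^f$, and let $H$ be the number of mismatches. It suffices to bound $EH/n$ from below.

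Call a context *seen* if it belongs to an active pair of $X$ whose interval lies in $[1,n]$. At most $n$ contexts are seen. The likelihood of $X$ involves $f$ only at seen contexts, and the law of $Y$ given $(f,X)$ is $Q(X)$. Therefore,

$$\text{given }(X,Y),\text{ the entries of }f\text{ at unseen contexts are independent fair bits.} \tag{3.5}$$

Consider the centers $x$ with $I(x,G)\subset[1,n]$. There are at least $n/2$ of them. Call $x$ *good* for a string if, in that string, its context is unseen and at least $G/2$ of the pairs $(x,j)$ are active.

The $u$-bits of $Z$ are independent and fair, and they are independent of $X$. With probability $2^{-r-2}$ they have a marker at $x$ and satisfy $u_{x-1}=u_{x+r}=0$. Condition on this event. By (3.4), another marker lies in $I(x,G)$ with probability at most $1/8$, and the context is seen with probability at most $1/8$. With probability at least $1/2$, at least half of the $G$ right endpoints have $u=0$. Hence

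$$P(x\text{ is good for }Z)\ge2^{-r-4}. \tag{3.6}$$

(a) Let $N_Y$ and $N_Z$ count the good centers of $Y$ and $Z$. Let $V$ count the good centers of $Y$ whose check fails in $Y$. By (3.5), $EN_Y=2EV$.

If $Y$ and $Z$ agree on $I(x,1)$, then $x$ is good for both or for neither, and if it is good its check holds in both. By (3.1), a site lies in at most two active intervals of a given string. Hence $V\le2H$ and $N_Z-N_Y\le2H$. It follows that $6EH\ge EN_Z\ge n2^{-r-5}$, which proves (a).

(b) Put $h=G/(40\log\Lambda)$. Call $x$ *close* if there is a word on $I(x,G)$ which differs from $Y$ in at most $h$ places, makes $x$ good, and satisfies all its active checks with center $x$. The number of words within distance $h$ of $Y$ on this interval is at most

$$(32eM/h)^h\le(6400e\,\Lambda\log\Lambda)^h\le\Lambda^{5h}=e^{G/8}\le2^{G/4}.$$

By (3.5), given $(X,Y)$, a word which makes $x$ good satisfies its checks with probability at most $2^{-G/2}$. So $P(x\text{ is close})\le2^{-G/4}\le2^{-r-5}$.

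By (3.6), with probability at least $2^{-r-5}$ the center $x$ is good for $Z$ and is not close. In that event $Y$ and $Z$ differ in more than $h$ places of $I(x,G)$. By (3.1) and $M\le5\Lambda G$, a site lies in $I(x,G)$ for at most five good centers of $Z$. Thus $5EH\ge(n/2)2^{-r-5}h$, which proves (b). □

For an integer $1\le g\le m$ and $0\le p\le1$, let $\mathcal C(g,p)$ be the class of stationary laws with

$$\beta_{g+1}=0,\qquad\text{and}\qquad\alpha_{k+1}\le e^{-km/g},\quad\beta_{k+1}\le p\quad\text{for }1\le k<g.$$

**Lemma 3.7.** *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$,*

$$R_n(\mathcal C(g,p))\ge\frac cm\max\Big\{1,\ \frac{pg}{\log(2m/g)}\Big\}.$$

**Proof of Lemma 3.7.** First take $G=1$, $\Lambda=\lceil40m\rceil$ and $r=\lceil\log_2(8M)\rceil$. For large $n$ we have $r\le\Lambda G$, and (3.4) holds. By Lemma 3.5 the laws $P^f$ are 1-dependent, so they belong to every $\mathcal C(g,p)$. Lemma 3.6(a) gives the bound $c/m$.

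We may therefore assume that $pg\ge100\log(2m/g)$. Then $p\ge1/m$. Also $g\ge\min\{\sqrt m,\,50\log m\}$, which equals $50\log m$ for large $n$. Take

$$G=\lceil g/2\rceil,\qquad\Lambda=\lceil40m/g\rceil,\qquad r=\lceil\log_2(8M/p)\rceil .$$

Then $20m\le\Lambda G\le41m$, $M\le205m$ and $r\le3\log m+12$. For large $n$ it follows that $r\le\Lambda G$, that (3.4) holds, and that $G\ge25\log m\ge4(r+5)$.

We have $2G\le g+1$, $M2^{-r}\le p$ and $\Lambda/12\ge m/g$. So Lemma 3.5 places every $P^f$ in $\mathcal C(g,p)$. Finally $2^{-r}\ge p/(16M)$ and $\log\Lambda\le6\log(2m/g)$, and Lemma 3.6(b) completes the proof. □

**Proof of Theorem 2.1.** Under (2.1) we have $b_n\le m$ and $K^{b_n}\le n^{1-\eta}$. For large $n$, Lemma 3.2 therefore gives

$$E\,\bar d_n(P^*_{n,b_n},P_n)\le2\Delta_{b_n}+1/m. \tag{3.7}$$

By Lemma 3.1, $\Delta_{b_n}\le(1+\sum_{k\le m}a_k)/b_n$ on $\mathcal B(a)$. Since $b_n\ge\eta m/\log K$, the upper bound follows.

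Since $a$ is nonincreasing, $\mathcal C(g,a_g)\subset\mathcal B(a)$ for every $g\le m$, and Lemma 3.7 gives the lower bound. For summable $a$ both bounds have order $1/m$. For $a_k\asymp k^{-\nu}$ with $0<\nu<1$, the choice $g=\lfloor m\rfloor$ shows that both have order $m^{-\nu}$. □

**Proof of Theorem 2.2.** Note that $\varepsilon_n\ge1/m$. For the upper bound we may assume $\varepsilon_n<1$. Then $\varepsilon_n=k/\tau$ for some $k$, where $\tau=\min\{m,\log(1/a_k)\}$. Put $\ell=\lfloor\eta\tau/\log K\rfloor\le b_n$. If $\ell=0$, then $C\varepsilon_n>1$ and there is nothing to prove. Otherwise

$$\ell\ge\frac{\eta\tau}{2\log K}\qquad\text{and}\qquad K^\ell a_k\le e^{-\tau/2}\le\frac1\tau\le\varepsilon_n .$$

Lemma 3.1 gives $\Delta_{b_n}\le(8\eta^{-1}\log K+2)\varepsilon_n$, and (3.7) yields the upper bound.

For the lower bound take $g=\lfloor m\varepsilon_n\rfloor$, so that $g\ge\max\{1,m\varepsilon_n/2\}$. If $k<g$, then $k/m<\varepsilon_n$, and the definition of $\varepsilon_n$ forces

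$$\log(1/a_k)\le k/\varepsilon_n\le km/g.$$

Hence $\mathcal C(g,1)\subset\mathcal A(a)$. Since $\log(2m/g)\le2\log(2/\varepsilon_n)$, Lemma 3.7 gives the lower bound.

Finally, $\varepsilon_n$ decreases to $\min\{1,\inf_kk/\log(1/a_k)\}$, which is zero exactly when (2.2) holds. □

**Proof of Theorem 2.3.** Let $b\le(1-\eta)m/\log K$. The upper bound follows from Lemmas 3.1 and 3.2.

For the lower bound identify two points of $A$ with $0$ and $1$. Let $X_t=\max(\xi_t,\dots,\xi_{t+2h-1})$, where the $\xi_t$ are independent Bernoulli variables with mean $q$. Let $\mathcal T$ be the set of $t\le n-h$ for which $t$ and $t+h$ lie in different bootstrap blocks. The statistic $n^{-1}\sum_{t\in\mathcal T}x_tx_{t+h}$ changes by at most $2/n$ when one observation is changed. For $t\in\mathcal T$ the bootstrap mean of $X_t^*X_{t+h}^*$ is $\bar X^2$, and $\operatorname{Var}(\bar X)\le4h/n$. Hence

$$E\,\bar d_n(P^*_{n,b},P_n)\ge\frac{|\mathcal T|}{2n}\Big(\operatorname{Cov}(X_0,X_h)-\frac{4h}n\Big),$$

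where $\operatorname{Cov}(X_0,X_h)=(1-q)^{3h}-(1-q)^{4h}$.

First take $h=1$ and $q=1/2$. The sequence is 1-dependent, the covariance is $1/16$, and $|\mathcal T|\ge n/(2b)$. This gives a lower bound of order $1/b$.

If $\nu<1$, take also $h=b$ and $q=a_{2b}/(4b)$. Then $\beta_{2b}=0$. Past and future share fewer than $2b$ of the $\xi_t$, and replacing these by independent copies in the future shows that $\beta_1\le4bq=a_{2b}$. So the law belongs to $\mathcal B(a)$. The covariance is at least $a_{2b}/32$ and $|\mathcal T|\ge n/2$. This gives a lower bound of order $b^{-\nu}$.

Now let $b\ge(1+\eta)m/\log K$, and let the $X_t$ be independent and uniform on $A$. The law $P^*_{n,b}$ is supported on at most $n^{\lceil n/b\rceil}\le nK^{n/(1+\eta)}$ strings. At most $(eK/\delta)^{\delta n}$ strings lie within $\delta n$ mismatches of any one of them. For a sufficiently small $\delta=\delta(\eta,K)>0$ and large $n$, these neighborhoods cover at most half of $A^n$. Therefore $\bar d_n(P^*_{n,b},P_n)\ge\delta/2$ for every sample. □
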